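# The Direction of Time in Wasserstein Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian autoregression read backwards is again an autoregression, so no diagnostic can tell in which order it was recorded. We ask whether the same can happen in the first-order autoregressive transport map model on a compact interval. We prove that it cannot when the coefficient is nonzero and the innovations are nondegenerate random homeomorphisms: the reversed series is not an autoregressive transport model of any order. No smoothness or density is assumed, and there is no exceptional family of innovation laws. With jumps, exceptions appear. For a positive coefficient and nondegenerate innovations with exchangeable increments, they are exactly a sequence of Pólya urn laws. For fully observed maps with homeomorphic innovations, we give a test of the model that is valid in finite samples and consistent against reversal. For a positive coefficient and small smooth innovations, the residual portmanteau statistic with at least two lags already detects reversal, unlike its scalar counterpart.

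## 1 Introduction

Autoregressive models for series of probability distributions have been built in a tangent space of the Wasserstein space (Zhang et al., 2022) and directly on transport maps. The autoregressive transport map (ATM) model of Zhu and Müller (2023) takes the second route. It contracts the previous map towards the identity and composes the result with an independent innovation. Ghodrati and Panaretos (2024) added a functional intercept. Recently, Dai et al. (2025) introduced residual maps for this model, defined their autocorrelation function (ACF), and built portmanteau tests on it.

Their residuals are obtained by composition rather than subtraction. This suggests a question: *would the diagnostics notice if the series were supplied in reverse order?*

For scalar series the answer is classical. The backward residuals of an AR(1) process are always uncorrelated, so autocorrelation tests are not consistent against reversal. For a nonzero coefficient, they are independent of the regressor only in the Gaussian case; see Weiss (1975) and the theorem of Darmois (1953) and Skitovich (1953). Peters et al. (2009) and Bauer et al. (2016) used this fact to infer the direction of time. Hoyer et al. (2009) treated nonlinear regression with additive noise and smooth densities, and Yang et al. (2024) treated linear regression between random functions. All these results have an exceptional class that contains the linear Gaussian models. None covers noise that acts by composition, and we know of no study of reversal for ATM models. We make three contributions.

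(a) We show that an ATM(1) process with a nonzero coefficient and nondegenerate homeomorphic innovations is never an ATM process in reverse. For positive coefficients this follows from a Darmois–Skitovich theorem for random homeomorphisms whose conclusion is degeneracy rather than normality.

(b) We show that jumps change the answer. For a positive coefficient and innovations with exchangeable increments, we determine all reversible models.

(c) We compute the leading term of the backward residual ACF for small smooth innovations and a positive coefficient, and show that it cannot vanish at both of the first two lags. We also give a test that detects reversal in every model covered by (a).

Throughout, $\mathrm{id}$ is the identity map, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2[0,1]$. Integrals without limits are over $[0,1]$. A random element is *degenerate* if it is almost surely (a.s.) constant. All proofs are in the Appendix.

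## 2 Background of transport maps in Wasserstein space

We rescale the underlying compact interval to $[0,1]$. Let $\mathcal T$ be the set of nondecreasing maps of $[0,1]$ into itself that fix both endpoints, with maps identified when they agree almost everywhere. It is compact under $d_1(S,T)=\int|S-T|$. Let $\mathcal H\subset\mathcal T$ be the set of increasing homeomorphisms, which is the class of maps used by Ghodrati and Panaretos (2024).

Fix a reference measure $\mu$ with a continuous, strictly increasing distribution function. Each $T\in\mathcal T$ is the optimal transport from $\mu$ to $T\#\mu$, so a series of maps represents a series of distributions. We assume that the maps are fully observed.

With $T^{-1}$ the generalized inverse, the contraction of $T$ by $\alpha$ is
$$
\alpha\odot T=\begin{cases}(1-\alpha)\,\mathrm{id}+\alpha T,&0\le\alpha\le1,\\ (1-|\alpha|)\,\mathrm{id}+|\alpha|\,T^{-1},&-1\le\alpha<0.\end{cases}
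$$
Its increment over any interval is at least $1-|\alpha|$ times the length of the interval.

## 3 ATM model and time reversal

### 3.1 Autoregressive transport map model

A stationary sequence in $\mathcal T$ is ATM($p$) if it has the law of a solution of
$$
T_i=\epsilon_i\circ[\alpha_1\odot T_{i-1}]\circ\cdots\circ[\alpha_p\odot T_{i-p}],\qquad |\alpha_j|<1.
$$
Here the innovations $\epsilon_i\in\mathcal T$ are i.i.d., independent of the past, and satisfy $\mathbb E\epsilon_i(x)=x$. We study the first-order model
$$
T_i=\epsilon_i\circ[\alpha\odot T_{i-1}].\tag{1}
$$

**Proposition 3.1.** *For every $\alpha\in(-1,1)$ and every innovation law, the chain (1) has a unique invariant law, to which it converges from every starting map. The stationary solution is ergodic. If $\epsilon_i\in\mathcal H$ a.s., then $T_i\in\mathcal H$ a.s.*

From now on, $\{T_i\}$ is this stationary solution.

### 3.2 Homeomorphic innovations

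We begin with a result on pairs of maps. It assumes neither stationarity nor centered innovations.

**Theorem 3.1.** *Let $X,Y$ be random elements of $\mathcal H$ and let $\alpha,\beta\in(0,1)$. Suppose that $Y\circ[\alpha\odot X]^{-1}$ is independent of $X$, and that $X\circ[\beta\odot Y]^{-1}$ is independent of $Y$. Then $X$ and $Y$ are degenerate.*

Thus a nondegenerate transport regression with a coefficient in $(0,1)$ and independent noise can hold in at most one direction. This includes regressions with a functional intercept, which can be absorbed into the noise.

The proof conditions on $Y$ being close to its lowest possible value. In the limit, the likelihood ratio that this induces on $X$ is a martingale in the *spatial* variable. Monotonicity gives it finite variation and continuity makes it predictable, so it must be constant.

**Assumption 3.1.** The coefficient satisfies $0<|\alpha|<1$, the innovations lie in $\mathcal H$ a.s., and $\mathbb P(\epsilon_i=\mathrm{id})<1$.

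Fitting the reversed series with coefficient $\beta$ produces the *backward residuals*
$$
\eta_i(\beta)=T_i\circ[\beta\odot T_{i+1}]^{-1}.
$$

**Theorem 3.2.** *Under Assumption 3.1, there is no $\beta\in(-1,1)$ for which $\eta_0(\beta)$ both is independent of $T_1$ and has mean $\mathrm{id}$. Moreover, $\{T_{-i}\}$ is not ATM($p$) for any $p$.*

**Remark 3.1.** The compact interval matters. On the real line, translations $T_i(x)=x+\xi_i$ reduce (1) to a scalar AR(1) model, which is reversible for Gaussian innovations. If $\alpha=0$ or $\epsilon_i=\mathrm{id}$ a.s., the series is i.i.d. and hence reversible.

### 3.3 Innovations with jumps

We now allow discontinuous innovations of the form
$$
\epsilon(x)=w_0x+\sum_{j\ge1}w_j\,\mathbb I\{V_j\le x\}.\tag{2}
$$
The random weights $w_j\ge0$ sum to one, and the $V_j$ are i.i.d. uniform and independent of the weights. These are the random maps with exchangeable increments (Kallenberg, 1973), used as bridges by Bertoin and Le Gall (2003).

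A *Pólya sequence* with finite parameter measure $\nu$ draws $Z_{j+1}$ from the normalization of $\nu+\delta_{Z_1}+\dots+\delta_{Z_j}$. It is exchangeable (Blackwell and MacQueen, 1973). Let $\Pi(N,\theta)$ be the law of the empirical distribution function of $Z_1,\dots,Z_N$ when $\nu$ is $\theta$ times Lebesgue measure. This law is of the form (2).

**Theorem 3.3.** *Let $\alpha\in(0,1)$, and let the innovations be nondegenerate and of the form (2). The following are equivalent.*

1. *$\{T_i\}$ is time reversible.*
2. *$\{T_{-i}\}$ is ATM(1).*
3. *$\mathbb E[T_0\mid T_1]=\alpha\odot T_1$.*
4. *The innovation law is $\Pi(N,N/\alpha)$ for some integer $N\ge1$.*

*In that case $T_i$ has law $\Pi(N,N(1-\alpha)/\alpha)$.*

Within the class (2), the Pólya laws therefore play the part of the Gaussian laws. Reversible chains obtained by resampling an urn are well known (Pitt et al., 2002; Khare and Zhou, 2009). What is new is that these chains solve (1) and that no other law in (2) is reversible. The comparison of moment measures in the proof follows the approach of Li et al. (1999) and Li et al. (2013) to continuous-time Fleming–Viot processes. We do not classify discontinuous innovations outside (2), or with $\alpha<0$.

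## 4 Diagnostic Tests

### 4.1 Portmanteau test on the reversed series

Put $\tilde e_i=\eta_i(\alpha)-\mathrm{id}$. The ACF of Dai et al. (2025), applied to the backward residuals, is
$$
\tilde\rho(k)=\mathbb E\langle\tilde e_0,\tilde e_k\rangle\big/\mathbb E\|\tilde e_0\|^2 .
$$
Let $\hat\alpha$ minimize $\sum_i\|T_i-a\odot T_{i+1}\|^2$ over $a\in[-1,1]$. This is their least squares estimator for the reversed data, with each of its two branches restricted to its own sign. Let $\hat\rho$ be the vector of the first $K$ sample autocorrelations of the maps $\eta_i(\hat\alpha)$.

**Assumption 4.1.** The coefficient lies in $(0,1)$, and $\epsilon_i=\mathrm{id}+\sigma\phi_i$. The $\phi_i$ are i.i.d. copies of a nondegenerate random function $\phi$ with mean zero, $\phi(0)=\phi(1)=0$, and $C^3$ norm bounded by a constant.

Define
$$
v=\mathbb E\phi^2,\qquad \kappa=\int\Big\{\mathbb E[\phi^2\phi'^2]-\mathbb E\phi^2\,\mathbb E\phi'^2-2(\mathbb E[\phi\phi'])^2\Big\}.
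$$

**Theorem 4.1.** *Under Assumption 4.1, for each $k\ge1$, as $\sigma\to0$,*
$$
\tilde\rho(k)=-\frac{\sigma^2\alpha^{k+1}}{\int v}\left[\frac{2-\alpha^k}{4}\int v'^2-\frac{\alpha(1-\alpha^2)(1-\alpha^k)^2}{2(1+\alpha^2)}\,\kappa\right]+O(\sigma^3).\tag{3}
$$
*The bracket cannot vanish at both $k=1$ and $k=2$. Consequently, for every sufficiently small fixed $\sigma>0$ and every $K\ge2$, we have $n\hat\rho^\top\hat\Sigma^{-1}\hat\rho\to\infty$ in probability, for any positive definite matrices $\hat\Sigma=O_p(1)$.*

The first term in the bracket does not involve a higher cumulant. It is positive because the innovation variance must fall to zero at the endpoints.

### 4.2 A test for all homeomorphic innovations

To cover every model in Assumption 3.1, we test the two properties in Theorem 3.2 directly. The use of residual independence follows Peters et al. (2009). Minimizing a statistic over the unknown parameter is a standard way to obtain a valid test (Dufour, 1990).

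Let $\Theta\subset(-1,1)$ be compact. Let $f_1,f_2,\dots$ be continuous functions on $\mathcal T$, bounded by one, whose span is dense in $C(\mathcal T)$. The monomials in the numbers $\int_0^tT$, with $t$ rational, are one choice. Given $T_0,\dots,T_n$, put $\hat\epsilon_i(a)=T_i\circ[a\odot T_{i-1}]^{-1}$. Let $\hat c_{jk}(a)$ be the sample covariance, with divisor $n$, of $f_j(\hat\epsilon_i(a))$ and $f_k(T_{i-1})$. Define
$$
D_n(a)=\Big\|\frac1n\sum_{i=1}^n\hat\epsilon_i(a)-\mathrm{id}\Big\|^2+\sum_{j,k\ge1}2^{-j-k}\hat c_{jk}(a)^2,\qquad W_n=n\min_{a\in\Theta}D_n(a).
$$
Let $\widetilde W_n$ be the same statistic computed from $T_n,\dots,T_0$.

**Theorem 4.2.** *Under Assumption 3.1 with $\alpha\in\Theta$, we have $\mathbb P(W_n>5/\gamma)\le\gamma$ for all $n$ and all $\gamma\in(0,1)$. Moreover, $W_n/n\to0$ a.s., while $\widetilde W_n/n$ converges a.s. to a positive constant.*

Choosing the order with the smaller statistic is therefore correct for all large $n$, almost surely. The critical value is conservative, but it needs no correction for estimation and no sample splitting.

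## 5 Illustrative Examples

The trigonometric, power and polynomial innovations considered by Dai et al. (2025) are all homeomorphisms. Theorems 3.2 and 4.2 thus apply to them for every nonzero coefficient.

For the power family, $\phi(x)=\xi(x^2-x)$ with $\xi$ uniform on $[-1,1]$. Then $\int v=1/90$, $\int v'^2=2/945$ and $\kappa=-1/1575$. At $\alpha=1/2$, formula (3) gives $\tilde\rho(1)\approx-0.018\,\sigma^2$. The portmanteau test may therefore need a long series to detect reversal. We have not studied finite-sample power.

The simplest case of Theorem 3.3 is $N=1$. Here $T_i$ has a single jump, which stays in place with probability $\alpha$ and otherwise moves to a fresh uniform location.

## Appendix: Proofs

### A.1 Proof of Proposition 3.1

Monotonicity gives $\mathbb E|\epsilon(s)-\epsilon(s')|=|s-s'|$, and inversion preserves $d_1$. One step of (1) therefore multiplies the expected $d_1$ distance between two copies by $|\alpha|$. This is the contraction condition of Zhu and Müller (2023, Theorem 1), which rests on Wu and Shao (2004). It gives a unique stationary solution as the a.s. limit of the backward iterates from any starting map. That solution is a fixed function of $(\epsilon_i,\epsilon_{i-1},\dots)$, and hence ergodic.

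Let $\epsilon_i\in\mathcal H$. Then $T_i$ is strictly increasing. If $\alpha\le0$, it follows that $\alpha\odot T_{i-1}$ is continuous, and hence so is $T_i$. If $\alpha>0$, let $J(T)$ be the sum of the jumps of $T$, including those at the endpoints. Then
$$
\mathbb E[J(T_i)\mid T_{i-1}]=J(\alpha\odot T_{i-1})=\alpha J(T_{i-1}),
$$
so stationarity gives $J(T_i)=0$. ∎

### A.2 Proof of Theorem 3.1

Put $S=\alpha\odot X$ and $R=\beta\odot Y$. Then
$$
Y=\epsilon\circ S,\qquad X=\eta\circ R,
$$
where $\epsilon\in\mathcal H$ is independent of $X$ and $\eta\in\mathcal H$ is independent of $Y$. The function $\bar\epsilon=\mathbb E\epsilon$ is strictly increasing, and $\mathbb E[Y\mid X]=\bar\epsilon\circ S$. It therefore suffices to show that $Y$ is degenerate.

Suppose that $Y(x_0)$ is nondegenerate for some $x_0$. Let $\ell=\operatorname{ess\,inf}Y(x_0)$, and define
$$
A_\delta(x)=\{Y(x)<\ell+\delta\},\qquad p_\delta(s)=\frac{\mathbb P(\epsilon(s)<\ell+\delta)}{\mathbb P(A_\delta(x_0))},\qquad X^\circ(x)=\eta\big((1-\beta)x+\beta\ell\big).
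$$
By independence,
$$
\mathbb P(A_\delta(x)\mid X)=p_\delta(S(x))\,\mathbb P(A_\delta(x_0)).\tag{4}
$$

*Step 1: a limiting likelihood.* Each $p_\delta$ is nonincreasing. By Helly's theorem, $p_\delta$ converges pointwise along some sequence $\delta\downarrow0$ to a nonincreasing function $p:[0,1]\to[0,\infty]$, with $p(0)\ge1$. All limits in $\delta$ are taken along this sequence.

Since $\mathbb Ep_\delta(S(x_0))=1$, we have $p_\delta(s)\le1/\mathbb P(S(x_0)\le s)$. For $x>x_0$ we also have
$$
S(x)\ge\operatorname{ess\,inf}S(x_0)+(1-\alpha)(x-x_0).
$$
So $p_\delta(S(x))$ is bounded by a constant that depends only on $x$. Consequently,
$$
q(x):=\mathbb Ep(S(x))=\lim_\delta\frac{\mathbb P(A_\delta(x))}{\mathbb P(A_\delta(x_0))},\qquad x>x_0,
$$
and $q$ is finite and nonincreasing. Put
$$
s_1=\sup\{s:p(s)>0\},\qquad x_1=\sup\big(\{x_0\}\cup\{x>x_0:q(x)>0\}\big).
$$

We claim that $S(x_1)\ge s_1$ a.s. This is clear if $x_1=1$. If $x_1<1$ and $\mathbb P(S(x_1)<s_1)>0$, continuity gives $\mathbb P(S(x)<s_1)>0$ for some $x>x_1$. Then $q(x)>0$, which is impossible.

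Define $z_1$ by $(1-\alpha)x_1+\alpha z_1=s_1$. We show first that $X^\circ(x_1)$ is nondegenerate, and then that it equals $z_1$ a.s.

*Step 2: $X^\circ(x_1)$ is nondegenerate.* Suppose that $\eta(t)=z$ a.s., where $t=(1-\beta)x_1+\beta\ell$. Then $\tau=R^{-1}(t)=X^{-1}(z)$ is a function of $X$, and
$$
t=(1-\beta)\tau+\beta\,\epsilon\big((1-\alpha)\tau+\alpha z\big).
$$
Taking the conditional expectation given $X$ replaces $\epsilon$ by $\bar\epsilon$. The right side is then a fixed, strictly increasing function of $\tau$. Hence $\tau$ is constant, and so is
$$
Y(\tau)=\ell+(1-\beta)(x_1-\tau)/\beta .
$$
Since $Y(x_1)\ge\ell$, we have $\tau\le x_1$. If $\tau=x_1$, then $\ell\le Y(x_0)\le Y(x_1)=\ell$ a.s., contrary to the choice of $x_0$. If $\tau<x_1$, then $Y(\tau)$ is a constant greater than $\ell$. This forces $\tau>x_0$ and $q(\tau)=0$, contrary to the definition of $x_1$.

*Step 3: the case $x_1=x_0$.* For $s>s_1$, equation (4) gives
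$$
\mathbb P(S(x_0)\ge s\mid A_\delta(x_0))\le p_\delta(s)\to0.
$$
Together with Step 1, this shows that the conditional law of $X(x_0)$ converges to the point mass at $z_1$. On the other hand, $A_\delta(x_0)$ is independent of $\eta$, and $\ell\le Y(x_0)<\ell+\delta$ on this event. So the conditional law of $X(x_0)=\eta(R(x_0))$ converges to the law of $X^\circ(x_0)$. Hence $X^\circ(x_1)=z_1$ a.s.

*Step 4: the case $x_1>x_0$.* Fix $x\in(x_0,x_1)$, and let $\Phi$ be a bounded continuous functional of a path restricted to $[x_0,x]$. By (4),
$$
\mathbb E[\Phi(X)p_\delta(S(x))]=\frac{\mathbb P(A_\delta(x))}{\mathbb P(A_\delta(x_0))}\,\mathbb E[\Phi(\eta\circ R)\mid A_\delta(x)].
$$
On $A_\delta(x)$, monotonicity gives $\ell\le Y<\ell+\delta$ throughout $[x_0,x]$. Since $\eta$ is uniformly continuous and independent of $Y$, bounded convergence yields
$$
\mathbb E[\Phi(X)\,p(S(x))]=q(x)\,\mathbb E\Phi(X^\circ).
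$$
The same identity holds with the same $\Phi$ and any $x'\in(x,x_1)$ in place of $x$. Let $x'\downarrow x$, and recall that $S$ is continuous and strictly increasing. We obtain
$$
\mathbb E[\Phi(X)M(x)]=\mathbb E\Phi(X^\circ),\qquad M(x):=\frac{p(S(x)+)}{q(x+)}.\tag{5}
$$

Thus $M(x)$ is the density of the law of $X^\circ$ with respect to the law of $X$, both restricted to $[x_0,x]$. It follows that $M$ is a martingale in the filtration generated by $X$ from $x_0$ onwards. On compact subintervals of $(x_0,x_1)$ it has three further properties.

- It is bounded and right-continuous, so it remains a martingale in the right-continuous version of the filtration.
- It has finite variation, being a ratio of monotone functions with denominator bounded away from zero.
- It is predictable, being a Borel function of $x$ and of the continuous adapted process $S$.

A predictable right-continuous martingale of finite variation is a.s. constant (Jacod and Shiryaev, 2003, Corollary I.3.16). So a.s. $M(x)=M_*$ for all $x\in(x_0,x_1)$, where $M_*$ is a single random variable.

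On $\{M_*>0\}$ we have $S(x)\le s_1$ for all $x<x_1$. By continuity and Step 1, $X(x_1)=z_1$ a.s. on this event. Letting $x\uparrow x_1$ in (5) gives, for bounded continuous $g$,
$$
\mathbb Eg(X^\circ(x_1))=\mathbb E[M_*\,g(X(x_1))]=g(z_1).
$$
So $X^\circ(x_1)=z_1$ a.s. in this case too, contradicting Step 2. ∎

### A.3 Proof of Theorem 3.2

Write $X=T_0$, $Y=T_1$, $\epsilon=\epsilon_1$, $S=\alpha\odot X$ and $R=\beta\odot Y$. Suppose that $\eta=X\circ R^{-1}$ is independent of $Y$ and has mean $\mathrm{id}$.

*Step 1: signs.* For $T\in\mathcal H$, the functions $T-\mathrm{id}$ and $T^{-1}-\mathrm{id}$ have opposite signs at each point. So if $T\ne\mathrm{id}$, the number $\langle T-\mathrm{id},a\odot T-\mathrm{id}\rangle$ has the sign of $a$. Conditioning first on $X$ and then on $Y$ shows that $\mathbb E\langle X-\mathrm{id},Y-\mathrm{id}\rangle$ has both the sign of $\alpha$ and the sign of $\beta$.

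If both are positive, Theorem 3.1 makes $\epsilon$ degenerate, contrary to Assumption 3.1. It remains to treat $\alpha=-a<0$ and $\beta=-b<0$, for which
$$
S=(1-a)\,\mathrm{id}+aX^{-1},\qquad R=(1-b)\,\mathrm{id}+bY^{-1}.
$$

*Step 2: removing common fixed points.* The common law of $X$ and $Y$ is invariant for the chain with coefficient $\beta$ and innovation $\eta$. By Proposition 3.1, it is the limit law of that chain started at $\mathrm{id}$. Hence any point fixed a.s. by $\eta$ is fixed a.s. by $X$ and $Y$, and so by $S$, $R$ and $\epsilon$.

In particular, $\eta$ is nondegenerate. Choose a component of the nonempty open set $\{t:\operatorname{Var}\eta(t)>0\}$. All the maps fix its endpoints. Restricting them to this component and rescaling, we may assume that
$$
\eta(t)\text{ is nondegenerate for every }t\in(0,1).\tag{6}
$$

*Step 3: conditioning on a low value of $Y$.* Put $\ell(x)=\operatorname{ess\,inf}Y(x)$ and $z(x)=\operatorname{ess\,inf}X^{-1}(x)$. Fix $x\in(0,1)$ that is not the left endpoint of a maximal nontrivial interval on which $\ell(\cdot)$ is constant. This excludes countably many points. Write $\ell=\ell(x)<1$ and $\mathbb P_\delta=\mathbb P(\,\cdot\mid Y(x)<\ell+\delta)$. We claim that
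$$
\mathbb P_\delta(X^{-1}(x)\ge z')\to0\quad\text{as }\delta\downarrow0,\ \text{for every }z'\in(z(x),1).\tag{7}
$$

Under $\mathbb P_\delta$, the law of $X$ has density $h_\delta(X^{-1}(x))$ with respect to its original law, where
$$
h_\delta(y)=\frac{\mathbb P\big(\epsilon((1-a)x+ay)<\ell+\delta\big)}{\mathbb P(Y(x)<\ell+\delta)} .
$$
This function is nonincreasing. Hence $h_\delta(z')\le C:=1/\mathbb P(X^{-1}(x)\le z')$, and for every Borel set $B$,
$$
\mathbb P_\delta(X^{-1}(x)\ge z',\,X\in B)\le h_\delta(z')\,\mathbb P(X\in B).\tag{8}
$$
By the choice of $x$, one of two cases occurs.

*Case 1: $\ell(x')>\ell$ for all $x'>x$.* Put $s'=(1-a)x+az'$. Since $\mathbb P(S(x)<s')>0$, continuity gives $\mathbb P(S(x')<s')>0$ for some $x'>x$. For small $\delta$,
$$
0=\mathbb P(Y(x')<\ell+\delta)\ge\mathbb P(S(x')<s')\,\mathbb P(\epsilon(s')<\ell+\delta).
$$
So $h_\delta(z')=0$, and (8) gives (7).

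*Case 2: $\ell(x')=\ell$ for some $x'<x$.* Under $\mathbb P_\delta$ we have $Y^{-1}(\ell)\le x'$ and $Y^{-1}(\ell+\delta)>x$. Thus $R(\ell+\delta)-R(\ell)\ge d:=b(x-x')$, and
$$
X(\ell+\delta)-X(\ell)\ge\omega:=\min_{0\le t\le1-d}\{\eta(t+d)-\eta(t)\}>0.
$$
The law of $\eta$ is the same under $\mathbb P_\delta$ as under $\mathbb P$. By (8), for every $u>0$,
$$
\mathbb P_\delta(X^{-1}(x)\ge z')\le\mathbb P(\omega<u)+C\,\mathbb P\big(X(\ell+\delta)-X(\ell)\ge u\big).
$$
The last term tends to zero with $\delta$, because $X$ is continuous. Letting $u\downarrow0$ proves (7).

*Step 4: contradiction.* Put $r(t)=\operatorname{ess\,inf}R^{-1}(t)$. The maps $R^{-1}$ have Lipschitz constant at most $1/(1-b)$. So $r$ is continuous and nondecreasing, with $r(0)=0$ and $r(1)=1$. Since $X^{-1}=R^{-1}\circ\eta^{-1}$, with $R$ and $\eta$ independent,
$$
X^{-1}(x)\ge r(\eta^{-1}(x))\ge z(x)\quad\text{a.s.}
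$$
The middle term has the same law under $\mathbb P_\delta$ as under $\mathbb P$. By (7), it equals $z(x)$ a.s. This holds for a dense set of $x$, so the continuous function $r\circ\eta^{-1}$ is degenerate.

All but countably many $c\in(0,1)$ have a unique preimage $t\in(0,1)$ under $r$. For such $c$, the value $\eta(t)$ is the unique point where $r\circ\eta^{-1}$ equals $c$. Hence $\eta(t)$ is degenerate, contradicting (6).

*Step 5: higher orders.* Suppose that $\{T_{-i}\}$ is ATM($p$) with $p\ge2$ and last coefficient $\beta_p\ne0$. By the Markov property,
$$
[\beta_1\odot T_1]\circ\cdots\circ[\beta_p\odot T_p]=\mathbb E[T_0\mid T_1,T_2,\dots]=\mathbb E[T_0\mid T_1].
$$
All these maps are invertible, so $T_p$ is a function of $T_1,\dots,T_{p-1}$. Then so is $\epsilon_p$, which is nondegenerate and independent of them. This is impossible, and Steps 1–4 exclude $p=1$. ∎

### A.4 Proof of Theorem 3.3

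Regard each map $T$ as the distribution function of a probability measure $dT$, and let $\Lambda$ be Lebesgue measure. With $S=\alpha\odot T_0$, we have $dS=(1-\alpha)\Lambda+\alpha\,dT_0$. Put $c=(1-\alpha)/\alpha$.

*(4) implies (1).* Composing with $S$ moves each atom $Z_j$ of the innovation to $S^{-1}(Z_j)$. Given $T_0$, the measure $dT_1$ is therefore the empirical measure of $N$ terms of a Pólya sequence with parameter
$$
(N/\alpha)\,dS=cN\Lambda+N\,dT_0 .
$$
If $T_0\sim\Pi(N,cN)$, then $dT_0$ and $dT_1$ are jointly distributed as the empirical measures of the first and second blocks of $N$ terms of one Pólya sequence with parameter $cN\Lambda$. By exchangeability, $(T_0,T_1)$ and $(T_1,T_0)$ have the same law. So $\Pi(N,cN)$ is the invariant law, and the chain is reversible.

*(1) implies (2), and (2) implies (3).* The first implication is immediate. For the second, let $\beta$ be the backward coefficient. The forward model gives
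$$
\mathbb E\langle T_0-\mathrm{id},T_1-\mathrm{id}\rangle=\alpha\,\mathbb E\|T_0-\mathrm{id}\|^2>0.
$$
The backward model makes this quantity nonpositive if $\beta<0$, and equal to $\beta\,\mathbb E\|T_0-\mathrm{id}\|^2$ otherwise. So $\beta=\alpha$, which gives (3).

*(3) implies (4).* Draw $k$ independent labels from the weights $(w_j)_{j\ge0}$, and put two indices in the same block when they share a nonzero label. Let $K_k$ be the law of the resulting partition of $\{1,\dots,k\}$. Let $\lambda_k$ be the probability that all blocks are singletons. Nondegeneracy gives $\lambda_2<1$.

For a partition $\pi$, let $\iota_\pi$ be the push-forward that copies one coordinate to each block. By (2),
$$
\mathbb E[(dT_1)^{\otimes k}\mid T_0]=\sum_\pi K_k(\pi)\,\iota_\pi(dS)^{\otimes|\pi|}.\tag{9}
$$
Write $\mu_k=\mathbb E(dT_0)^{\otimes k}$, so that $\mu_1=\Lambda$. Condition (3) gives
$$
\mathbb E[dT_0\otimes(dT_1)^{\otimes k}]=(1-\alpha)\Lambda\otimes\mu_k+\alpha\mu_{k+1}.\tag{10}
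$$

We first show that $\lambda_2$ determines the innovation law. It determines $K_2$, and hence $\mu_2$ through the expectation of (9).

Suppose that $K_k$ and $\mu_1,\dots,\mu_k$ are known for some $k\ge2$. By (9), the left side of (10) equals $\lambda_k\alpha^k\mu_{k+1}$ plus known terms. Since $\lambda_k\alpha^k<\alpha$, this determines $\mu_{k+1}$.

Next, the measure $\iota_\pi\mathbb E(dS)^{\otimes|\pi|}$ charges only tuples whose pattern of ties is $\pi$ or coarser. It gives mass at least $(1-\alpha)^{|\pi|}$ to the pattern $\pi$ itself. These measures are therefore linearly independent, and the expectation of (9) at order $k+1$ determines $K_{k+1}$. By induction all $K_k$ are determined. They determine the moment measures of $d\epsilon$, and hence its law.

It remains to find the possible values of $\lambda_2$. Let $m_k$ be the $\mu_k$-measure of the tuples without ties, with $m_0=m_1=1$. Put $b_{kj}=\binom kj\alpha^j(1-\alpha)^{k-j}$. On tuples without ties, (9) and (10) give
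$$
m_k=\lambda_k\sum_jb_{kj}m_j,\qquad \lambda_k\sum_jb_{kj}m_{j+1}=(1-\alpha)m_k+\alpha m_{k+1}.
$$
In particular, $m_2<1$, and $m_2$ determines $\lambda_2$. Eliminating $\lambda_k$ gives
$$
m_k\sum_jb_{kj}m_{j+1}=\{(1-\alpha)m_k+\alpha m_{k+1}\}\sum_jb_{kj}m_j .\tag{11}
$$

For the Pólya models, sampling from $\Pi(N,cN)$ gives
$$
m_k(N)=\prod_{j=0}^{k-1}\frac{c(N-j)}{cN+j}.
$$
These rational functions of $N$ satisfy (11) at every positive integer, and therefore at every real $N\ge1$. The function $m_2(N)$ maps $[1,\infty)$ onto $[0,1)$, so we may choose a real $N\ge1$ with $m_2=m_2(N)$.

For $k\ge2$, equation (11) is linear in $m_{k+1}$, with coefficient $(\lambda_k\alpha^k-\alpha)\sum_jb_{kj}m_j\ne0$. Induction gives $m_k=m_k(N)$ for all $k$. If $N$ were not an integer, $m_{\lceil N\rceil+1}$ would be negative. So $N$ is an integer. The innovation law has the same $\lambda_2$ as $\Pi(N,N/\alpha)$, and therefore equals it. ∎

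### A.5 Proof of Theorem 4.1

Put $U_i=T_i-\mathrm{id}$, $S_i=\mathrm{id}+\alpha U_i$ and $\mathcal F_i=\sigma(T_j:j\le i)$. Then
$$
U_{i+1}=\alpha U_i+\sigma\phi_{i+1}\circ S_i .
$$
For a suitable $C$ and small $\sigma$, this recursion preserves the $C^3$ ball of radius $C\sigma$. Hence $U_i$, $U_i'$, $U_i''$ and the Lipschitz constant of $U_i''$ are uniformly $O(\sigma)$. Iterating the recursion gives
$$
U_i=\sigma\sum_{j\le i}\alpha^{i-j}\phi_j+O(\sigma^2)\quad\text{in }C^1.\tag{12}
$$

Let $B_i=U_i-\alpha U_{i+1}$. Since $\mathbb E[U_{i+1}\mid\mathcal F_i]=\alpha U_i$, we have the exact identities
$$
\mathbb EB_0=0,\qquad \mathbb E[B_0(x)U_m(y)]=0\quad(m\ge1).\tag{13}
$$
They may be differentiated in $x$ and $y$. Taylor expansion gives
$$
\tilde e_i=B_i\circ S_{i+1}^{-1}=B_i-\alpha U_{i+1}B_i'+\tfrac{\alpha^2}{2}(U_{i+1}^2B_i')'+O(\sigma^4).
$$
By (12), $\mathbb E\|\tilde e_0\|^2=\sigma^2\int v+O(\sigma^3)$. Multiply the expansions for $i=0$ and $i=k$, use (13), and integrate by parts. This gives $\mathbb E\langle\tilde e_0,\tilde e_k\rangle=I_1+I_2+I_3+O(\sigma^5)$, where
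$$
I_1=-\alpha\,\mathbb E\!\int U_1B_0'B_k,\qquad I_2=-\alpha\,\mathbb E\!\int B_0U_{k+1}B_k',\qquad I_3=-\frac{\alpha^2}2\,\mathbb E\!\int(U_1-U_{k+1})^2B_0'B_k'.
$$

*The terms $I_1$ and $I_2$.* Put $G=\mathbb E\int U_1^2B_0'$. We shall use
$$
\mathbb E[U_{m+1}^2\mid\mathcal F_m]=\alpha^2U_m^2+\sigma^2v\circ S_m,\qquad \int U_m^2U_m'=0.\tag{14}
$$
Together with (12) and $\mathbb EU_0'=0$, these give
$$
G=\sigma^2\,\mathbb E\!\int U_0'\,(v\circ S_0)=\frac{\alpha\sigma^4}{2(1-\alpha^2)}\int v'^2+O(\sigma^5).
$$
Since $\mathbb E[B_k\mid\mathcal F_1]=(1-\alpha^2)\alpha^{k-1}U_1$, we get $I_1=-\alpha^k(1-\alpha^2)G$.

For $I_2$, differentiating the first identity in (14) gives
$$
\mathbb E[U_{k+1}B_k'\mid\mathcal F_k]=\tfrac\alpha2\big\{(1-\alpha^2)U_k^2-\sigma^2v\circ S_k\big\}' .
$$
Expanding $v\circ S_m$ to first order and using (13) shows that $\sigma^2\mathbb E[B_0'\,(v\circ S_m)]=O(\sigma^5)$ for $m\ge1$. Integrating by parts and iterating (14), we find
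$$
I_2=\tfrac12\alpha^{2k}(1-\alpha^2)G+O(\sigma^5).
$$
Therefore
$$
I_1+I_2=-\tfrac14\sigma^4\alpha^{k+1}(2-\alpha^k)\int v'^2+O(\sigma^5).
$$

*The term $I_3$.* Here we may substitute the linear series (12), with error $O(\sigma^5)$. Its fourth moment is a sum of products of covariances plus a cumulant term. The products of covariances vanish, because the linear series also satisfies (13).

In this series the coefficient of $\sigma\phi_j$ in $B_0$ is $b_1=-\alpha$ for $j=1$, and $b_j=(1-\alpha^2)\alpha^{-j}$ for $j\le0$. It is zero for $j>1$. For $j\le1$, the coefficients in $U_1-U_{k+1}$ and in $B_k$ are $(1-\alpha^k)\alpha^{1-j}$ and $(1-\alpha^2)\alpha^{k-j}$. Hence
$$
I_3=-\frac{\alpha^2}{2}\sigma^4\kappa\,(1-\alpha^k)^2(1-\alpha^2)\alpha^{k-1}\sum_{j\le1}\alpha^{3(1-j)}b_j+O(\sigma^5).
$$
The sum equals $-\alpha/(1+\alpha^2)$, which proves (3).

*Detection.* The function $v$ vanishes at the endpoints but not identically, so $\int v'^2>0$. The function $(2-z)/(1-z)^2$ is strictly increasing on $(0,1)$. The bracket in (3) therefore cannot vanish at both $z=\alpha$ and $z=\alpha^2$.

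The population least squares loss for the reversed data is $(1-2a\alpha+a^2)\,\mathbb E\|U_0\|^2$ for $a\ge0$. For $a<0$ it is the same up to $O(\sigma^3)$, because $T_1^{-1}-\mathrm{id}=-U_1+O(\sigma^2)$. For small $\sigma$, its unique minimizer is thus $\alpha$, and the ergodic theorem gives $\hat\alpha\to\alpha$ a.s.

The maps $T_i$ are uniformly bi-Lipschitz, so $\sup_i\|\eta_i(\hat\alpha)-\eta_i(\alpha)\|=O(|\hat\alpha-\alpha|)$. Hence $\hat\rho$ converges a.s. to $(\tilde\rho(1),\dots,\tilde\rho(K))^\top$, which is nonzero. The statistic is at least $n|\hat\rho|^2$ divided by the largest eigenvalue of $\hat\Sigma$, and so it diverges. ∎

### A.6 Proof of Theorem 4.2

We have $\hat\epsilon_i(\alpha)=\epsilon_i$ and $\operatorname{Var}\epsilon_i(x)\le x(1-x)$. The first term of $D_n(\alpha)$ therefore has mean at most $1/(6n)$.

Put $\xi_i=f_j(\epsilon_i)-\mathbb Ef_j(\epsilon_i)$ and $g_i=f_k(T_{i-1})$, with sample means $\bar\xi$ and $\bar g$. Then
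$$
\hat c_{jk}(\alpha)=\frac1n\sum_i\xi_ig_i-\bar\xi\,\bar g .
$$
The products $\xi_ig_i$ are martingale differences, so each of the two terms has second moment at most $1/n$. Thus $\mathbb EW_n\le n\,\mathbb ED_n(\alpha)\le1/6+4$, and Markov's inequality gives the level.

In either order of the data, the summands in $D_n(a)$ are bounded and continuous in $a$. By the uniform ergodic theorem on the compact set $\Theta$, the function $D_n$ converges a.s. and uniformly to its continuous population version $D$. The span of the $f_j$ is dense. So $D(a)=0$ exactly when the residual at $a$ has mean $\mathrm{id}$ and is independent of the regressor.

In the true order this holds at $a=\alpha$. In the reverse order it holds for no $a$, by Theorem 3.2, and compactness gives $\min_\Theta D>0$. ∎

## References

Bauer, S., Schölkopf, B. and Peters, J. (2016). The arrow of time in multivariate time series. *Proc. ICML*.

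Bertoin, J. and Le Gall, J.-F. (2003). Stochastic flows associated to coalescent processes. *Probab. Theory Related Fields* 126, 261–288.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1, 353–355.

Dai, C., Jiang, F., Li, D. and Shao, X. (2025). Diagnostic checking for Wasserstein autoregression. arXiv:2511.22274.

Darmois, G. (1953). Analyse générale des liaisons stochastiques. *Rev. Inst. Internat. Statist.* 21, 2–8.

Dufour, J.-M. (1990). Exact tests and confidence sets in linear regressions with autocorrelated errors. *Econometrica* 58, 475–494.

Ghodrati, L. and Panaretos, V. M. (2024). On distributional autoregression and iterated transportation. *J. Time Ser. Anal.* 45, 739–770.

Hoyer, P., Janzing, D., Mooij, J., Peters, J. and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *Adv. Neural Inf. Process. Syst.* 21.

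Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Kallenberg, O. (1973). Canonical representations and convergence criteria for processes with interchangeable increments. *Z. Wahrsch. Verw. Gebiete* 27, 23–36.

Khare, K. and Zhou, H. (2009). Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Ann. Appl. Probab.* 19, 737–777.

Li, Z., Liu, H., Xiong, J. and Zhou, X. (2013). The reversibility and an SPDE for the generalized Fleming–Viot processes with mutation. *Stochastic Process. Appl.* 123; arXiv:1210.3259.

Li, Z., Shiga, T. and Yao, L. (1999). A reversibility problem for Fleming–Viot processes. *Electron. Commun. Probab.* 4.

Peters, J., Janzing, D., Gretton, A. and Schölkopf, B. (2009). Detecting the direction of causal time series. *Proc. ICML*.

Pitt, M. K., Chatfield, C. and Walker, S. G. (2002). Constructing first order stationary autoregressive models via latent processes. *Scand. J. Statist.* 29, 657–663.

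Skitovich, V. P. (1953). On a property of the normal distribution. *Dokl. Akad. Nauk SSSR* 89, 217–219.

Weiss, G. (1975). Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12, 831–836.

Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. *J. Appl. Probab.* 41, 425–436.

Yang, T.-L., Lee, K.-Y., Zhang, K. and Suzuki, J. (2024). Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641.

Zhang, C., Kokoszka, P. and Petersen, A. (2022). Wasserstein autoregressive models for density time series. *J. Time Ser. Anal.* 43, 30–52.

Zhu, C. and Müller, H.-G. (2023). Autoregressive optimal transport models. *J. R. Stat. Soc. B* 85, 1012–1033.
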